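# A Sharp Fourth-Root Bound on the Convergence Rate of Fixed-Parameter Methods for Quadratic Functions with Hessians in a Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heavy ball method is worst-case asymptotically optimal among fixed-parameter first order methods for quadratic functions whose Hessians are only known to satisfy $mI\le\Delta\le LI$. We determine how much of this result survives when the Hessian lies in a compact convex set of positive definite matrices and the coefficients of the method may be matrices. Let $\kappa$ be the condition number of the set after optimal preconditioning. No fixed-parameter method has a worst-case root-convergence factor below $(\kappa^{1/4}-1)/(\kappa^{1/4}+1)$. For every $\kappa>1$, this value is approached on suitable high-dimensional polytopes of Hessians by four-step methods with diagonal coefficients. The preconditioned heavy ball method remains optimal for centrally symmetric sets, but it is already suboptimal for a tetrahedron of $3\times3$ matrices.

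## 1. Introduction

A first order method for minimizing a quadratic function

$$f(x)=\tfrac12(x-x^*)^T\Delta(x-x^*)+f_0,\qquad x\in\mathbf R^n,\tag{1}$$

is designed from partial information about the Hessian $\Delta$. When this information is $mI\le\Delta\le LI$, Polyak's heavy ball method [11] has the worst-case root-convergence factor $\rho^*(L/m)$, where

$$\rho^*(c)\triangleq\frac{\sqrt c-1}{\sqrt c+1}.$$

Using the gain margin theory of [8], Ugrinovskii, Petersen and Shames [13] proved that no method with constant scalar coefficients does better, whatever its memory and the dimension $n$. Periodic coefficients do not help [15], and a bound of the same order holds for time-varying matrix coefficients [2].

Often more is known about $\Delta$, for instance that it depends affinely on parameters which range over a polytope. We therefore let $\Delta$ range over a compact convex set $\mathcal H$ of positive definite matrices. The standard way to use such information is to choose a preconditioner $P>0$ and run

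$$x_{t+1}=x_t-\alpha P^{-1}\nabla f(x_t)+\beta(x_t-x_{t-1}).\tag{2}$$

The best choice of $P,\alpha,\beta$ gives the factor $\rho^*(\kappa(\mathcal H))$, where

$$\kappa(\mathcal H)\triangleq\min\{c:\ \exists P>0\text{ such that }P\le\Delta\le cP\ \ \forall\Delta\in\mathcal H\}.\tag{3}$$

The direct extension of [13] would state that this factor is optimal.

Faster methods are known when the Hessian is given exactly or its spectrum has a gap [1,5]. These results do not decide the question. A single matrix has $\kappa(\mathcal H)=1$, and the matrices with spectrum in a set containing $m$ and $L$ have a convex hull which includes all of $mI\le\Delta\le LI$. Matrix coefficients have also been used to exploit structure in designs based on linear matrix inequalities [6,9]. To our knowledge, the optimal rate for general convex sets of Hessians has not been compared with that of (2).

We study the methods of [13] with real $n\times n$ matrices in place of scalars:

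$$
\begin{aligned}
x_{t+1}&=x_t+\sum_{j=0}^{k-1}B_j(x_{t-j}-x_{t-j-1})-\sum_{j=0}^{l}A_j\nabla f(y_{t-j}),\\
y_t&=\sum_{\nu=0}^{k-l}\Gamma_\nu x_{t-\nu},\qquad \sum_{\nu=0}^{k-l}\Gamma_\nu=I.
\end{aligned}\tag{4}
$$

Here $k\ge1$ and $0\le l\le k$ are arbitrary. The coefficients may depend on $\mathcal H$, but not on $f$ or $t$. Each step needs one new gradient.

Write $r(\mathcal I,\mathcal H)$ for the worst-case root-convergence factor of such a method $\mathcal I$. We prove that for every $\kappa>1$,

$$\inf_{\mathcal H:\ \kappa(\mathcal H)=\kappa}\ \inf_{\mathcal I}\ r(\mathcal I,\mathcal H)=\frac{\kappa^{1/4}-1}{\kappa^{1/4}+1},\tag{5}$$

where $\mathcal H$ ranges over compact convex sets in all dimensions; see Theorems 1 and 2. Thus the direct extension of [13] is false, and the correct one has a fourth root in place of the square root. For a suitable set, a dimension of order $\sqrt\kappa$ suffices to reach the rate $1-\Theta(\kappa^{-1/4})$, and this order of dimension is necessary. Theorem 3 shows that a strict improvement over (2) is possible already when $n=3$.

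The lower bound follows by applying a classical argument along a segment in $\mathcal H$. The main work lies in the examples. The one which proves (5) uses the affine parametrization of closed loop systems [16] to extrapolate between two heavy ball methods. It also uses a pair of incoherent bases, as in sparse approximation [4], to keep the two loops nearly decoupled.

## 2. Lower bound on the convergence rate for a convex set of Hessians

Throughout the paper, $\mathcal H$ is a nonempty compact convex set of symmetric positive definite $n\times n$ matrices. For the function (1), the vector $X_t$ which stacks the errors $x_{t-k}-x^*,\dots,x_t-x^*$ of the method (4) satisfies $X_{t+1}=\bar A(\Delta)X_t$. The block companion matrix $\bar A(\Delta)$ is affine in $\Delta$. Its nonzero eigenvalues, which we call poles, are the zeros of $\det\Phi_\Delta(z)$, where

$$\Phi_\Delta(z)=(z-1)D(z)+A(z)\Delta\Gamma(z),\tag{6}$$

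$$D(z)=I-\sum_jB_jz^{-j-1},\qquad A(z)=\sum_jA_jz^{-j},\qquad\Gamma(z)=\sum_\nu\Gamma_\nu z^{-\nu}.$$

**Definition 1.** Let $\operatorname{spr}$ denote the spectral radius. For a method $\mathcal I$ of the form (4), put

$$r(\mathcal I,\mathcal H)=\max_{\Delta\in\mathcal H}\operatorname{spr}\bar A(\Delta).$$

The method *converges on* $\mathcal H$ if $r=r(\mathcal I,\mathcal H)<1$. Its *settling time* is then $\tau(\mathcal I,\mathcal H)=(1+r)/(1-r)$.

For a convergent method, $r$ is the supremum of the root-convergence factor $\limsup_t\|x_t-x^*\|^{1/t}$ over all initial states and all functions (1) with $\Delta\in\mathcal H$ [10,13]. As $r\to1$, we have $\tau\sim2/\ln(1/r)$, so $\tau$ measures the number of iterations per digit of accuracy. The factor $\rho^*(c)$ corresponds to $\tau=\sqrt c$.

The best method (2) has exactly $\tau=\sqrt{\kappa(\mathcal H)}$. Indeed, its poles are the roots of $z^2-(1+\beta-\alpha\lambda)z+\beta$, where $\lambda$ is an eigenvalue of $P^{-1}\Delta$. By the Jury criterion, the $\lambda$ for which both roots satisfy $|z|\le r$ form an interval. Hence the worst case over $\mathcal H$ is the worst case over the interval between the extreme eigenvalues, to which [11,13] apply.

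**Definition 2.** The *pairwise condition number* of $\mathcal H$ is

$$\delta(\mathcal H)=\min\{c:\ \Delta'\le c\Delta\ \ \forall\Delta,\Delta'\in\mathcal H\}.$$

Thus $\ln\delta(\mathcal H)$ is the diameter of $\mathcal H$ in Thompson's metric [12]. Clearly $\delta(\mathcal H)\le\kappa(\mathcal H)$.

**Theorem 1.** *Let $\kappa=\kappa(\mathcal H)$. Every method (4) which converges on $\mathcal H$ satisfies*

$$\tau(\mathcal I,\mathcal H)\ \ge\ \sqrt{\delta(\mathcal H)}\ \ge\ \max\Big\{\kappa^{1/4},\ \sqrt{\kappa/n}\Big\}.\tag{7}$$

The proof uses a matrix version of the gain margin bound in [13]. This lemma is in essence the Chebyshev polynomial argument of [2], and we do not claim it as new. The proofs of all lemmas are in the Appendix.

**Lemma 1.** *Let $0<m<L$, and let $\Psi(\lambda)=\Psi_0+\lambda\Psi_1$ be a square matrix such that $\Psi_0$ has the eigenvalue $1$. Then $\max_{\lambda\in[m,L]}\operatorname{spr}\Psi(\lambda)\ge\rho^*(L/m)$.*

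*Proof of Theorem 1:* Write $\delta=\delta(\mathcal H)$. The first inequality is trivial if $\delta=1$, so let $\delta>1$. By compactness, there are $\Delta_1,\Delta_2\in\mathcal H$ for which the positive semidefinite matrix $\delta\Delta_1-\Delta_2$ is singular. By convexity,

$$\Delta(\lambda)=\frac{(\delta-\lambda)\Delta_1+(\lambda-1)\Delta_2}{\delta-1}\in\mathcal H\qquad\text{for }\lambda\in[1,\delta].$$

The matrix $\Delta(0)$ is singular, and therefore so is $\Phi_{\Delta(0)}(1)=A(1)\Delta(0)$. Lemma 1 applies to $\Psi(\lambda)=\bar A(\Delta(\lambda))$ and gives $r(\mathcal I,\mathcal H)\ge\rho^*(\delta)$.

For the second inequality, fix $\Delta_0\in\mathcal H$. Every $\Delta\in\mathcal H$ satisfies $\Delta_0/\delta\le\Delta\le\delta\Delta_0$, so $\kappa\le\delta^2$.

Next, $N(v)=\max_{\Delta\in\mathcal H}(v^T\Delta v)^{1/2}$ is a norm on $\mathbf R^n$. John's theorem [7] states that for any such norm there is a matrix $Q>0$ with $v^TQv\le N(v)^2\le n\,v^TQv$ for all $v$. Since $N(v)^2/\delta\le v^T\Delta v\le N(v)^2$, we obtain $Q/\delta\le\Delta\le nQ$ on $\mathcal H$. Hence $\kappa\le n\delta$. $\square$

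**Corollary 1.** *The optimally preconditioned heavy ball method is worst-case optimal among the methods (4) if $\mathcal H$ is centrally symmetric, or has a least or a greatest element, or consists of commuting matrices.*

*Proof:* It suffices to show that $\kappa\le\delta$. Suppose that $\mathcal H$ has a centre of symmetry $C$. Let $s<1$ be the maximum of $|v^T(\Delta-C)v|/v^TCv$ over $\Delta\in\mathcal H$ and $v\ne0$. The choice $P=(1-s)C$ gives $\kappa\le(1+s)/(1-s)$. A maximizer $\Delta$ and its reflection $2C-\Delta$ give $\delta\ge(1+s)/(1-s)$.

In the other cases, take for $P$ the least element, or the greatest element divided by $\delta$, or the diagonal matrix of coordinatewise minima in a common eigenbasis. $\square$

## 3. Sharpness of the fourth-root bound

By (7), the speed-up $\sqrt\kappa/\tau$ over the method (2) is at most $\min\{\kappa^{1/4},\sqrt n\}$. The next theorem is our main result.

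**Theorem 2.** *Let $\kappa>1$, $0<\eta\le1$ and $n\ge576\,\eta^{-4}\sqrt\kappa$. There exist a polytope $\mathcal H$ of positive definite $n\times n$ matrices with $\kappa(\mathcal H)=\kappa$, and a method (4) with $k=3$, $y_t=x_t$ and diagonal coefficients, which converges on $\mathcal H$ with*

$$\tau(\mathcal I,\mathcal H)\le(1+\eta)\,\kappa^{1/4}.$$

Theorems 1 and 2 together prove (5). Taking $\eta=1$ and $\sqrt\kappa=n/576$, they also show that the supremum of the speed-up in dimension $n>576$ lies between $\sqrt n/48$ and $\sqrt n$.

We first describe the polytope. Fix $K>1$, $0\le\varepsilon<1$ and a power of two $d$. Let $e_1,\dots,e_d$ be the standard basis of $\mathbf R^d$. Let $h_1,\dots,h_d$ be an orthonormal basis whose vectors have entries $\pm d^{-1/2}$, that is, the columns of a normalized Hadamard matrix. Define two orthonormal families in $\mathbf R^{2d}$,

$$u_j=(h_j,\,0),\qquad v_i=\big(\sqrt{1-\varepsilon^2}\,e_i,\ \varepsilon e_i\big).$$

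Let $\mathcal H_\varepsilon$ consist of the matrices

$$\Delta=I+(K-1)\sum_ja_ju_ju_j^T-\frac{K-1}{K}\sum_ib_iv_iv_i^T,\tag{8}$$

where $a_j,b_i\ge0$ and $\sum_ja_j+\sum_ib_i\le1$. Each vertex other than $I$ either raises the curvature to $K$ along one $u_j$ or lowers it to $1/K$ along one $v_i$. For small $\varepsilon$ the two families span almost the same subspace, so a preconditioner cannot treat them separately.

To describe the method, consider the closed loop transfer function at $\Delta=I$,

$$T(z)=\Gamma(z)\Phi_I(z)^{-1}A(z).$$

By (6) and the identity $\det(I+XY)=\det(I+YX)$,

$$\det\Phi_\Delta(z)=\det\Phi_I(z)\,\det\big(I+T(z)(\Delta-I)\big).\tag{9}$$

Let $\rho=\rho^*(K)$. The heavy ball methods tuned to $[1,K]$ and $[1/K,1]$ both have momentum $\rho^2$, and their step sizes are $(1-\rho)^2$ and $(1+\rho)^2$. Their transfer functions are, respectively,

$$T_+(z)=\frac{(1-\rho)^2z}{(z-\rho)^2},\qquad T_-(z)=\frac{(1+\rho)^2z}{(z+\rho)^2}.$$

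We want the directions $u_j$ to see $T_+$ and the directions $v_i$ to see $T_-$.

For $\varepsilon>0$, define the method $\mathcal I_\varepsilon$ as follows. On the first $d$ coordinates it is the heavy ball method tuned to $[1,K]$. On the last $d$ coordinates it is the scalar method with $\Gamma=1$ and

$$
\begin{aligned}
A(z)&=\varepsilon^{-2}(1+\rho)^2(1-\rho/z)^2-(\varepsilon^{-2}-1)(1-\rho)^2(1+\rho/z)^2,\\
D(z)&=\frac{z^{-3}(z^2-\rho^2)^2-A(z)}{z-1}.
\end{aligned}\tag{10}
$$

Since $A(1)=(1-\rho^2)^2$, the function $D$ is a cubic polynomial in $1/z$ with constant term $1$. Hence $\mathcal I_\varepsilon$ is a method (4) with $k=3$ and $l=2$.

The diagonal entries of $\Phi_I$ are $z^{-1}(z-\rho)^2$ and $z^{-3}(z^2-\rho^2)^2$, which do not vanish for $|z|>\rho$. Also,

$$T=\operatorname{diag}\Big(T_+I_d,\ \big(T_++\varepsilon^{-2}(T_--T_+)\big)I_d\Big).$$

If $U$ and $V$ are the matrices with columns $u_j$ and $v_i$, it follows that

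$$U^TTU=T_+I,\qquad V^TTV=T_-I,\qquad U^TTV=T_+U^TV.\tag{11}$$

The two families interact only through $U^TV$, whose entries have modulus at most $d^{-1/2}$.

The estimates are simplest in the variable $w=-(z-\rho)^2/(4\rho z)$, for which $1-w=(z+\rho)^2/(4\rho z)$. Since $K=(1+\rho)^2/(1-\rho)^2$,

$$(K-1)T_+=-\frac1w,\qquad\frac{K-1}{K}\,T_-=\frac1{1-w}.\tag{12}$$

With $\zeta=z/\rho$ and any real $\phi$, we have $|w-\sin^2(\phi/2)|=|\zeta-e^{\mathrm i\phi}||\zeta-e^{-\mathrm i\phi}|/(4|\zeta|)$. Therefore, for $R>1$,

$$\sigma\triangleq\operatorname{dist}(w,[0,1])\ge\frac{(R-1)^2}{4R}\qquad\text{whenever }|z|\ge R\rho.\tag{13}$$

**Lemma 2.** *Let $0<\varepsilon<1$.*

*(a) It holds that $\kappa(\mathcal H_\varepsilon)\ge K^2(1-\varepsilon^2)/(1+\varepsilon\sqrt K)^2$.*

*(b) If $R>1$ and $dK>8R(R+1)^2/(R-1)^4$, then $r(\mathcal I_\varepsilon,\mathcal H_\varepsilon)<R\rho^*(K)$.*

The condition in (b) does not involve $\varepsilon$. Hence $\kappa(\mathcal H_\varepsilon)$ can be brought close to $K^2$ at no cost in the rate.

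*Proof of Theorem 2:* Let $\theta=\kappa^{1/4}$. We need $r\le\bar\rho\triangleq\rho^*((1+\eta)^2\theta^2)$. A calculation gives

$$\frac{\bar\rho}{\rho^*(\theta^2)}=1+\frac{2\eta\theta}{(1+\eta)\theta^2-\eta\theta-1}>1+\frac\eta\theta\triangleq R.$$

So we can choose $K>\theta^2$ with $R\rho^*(K)\le\bar\rho$.

Let $d$ be the largest power of two with $2d\le n$. Then $d>n/4\ge144\,\theta^2/\eta^4$. Since $R<2$,

$$dK>\frac{144\,\theta^4}{\eta^4}>\frac{8R(R+1)^2}{(R-1)^4}.$$

As $K^2>\kappa$, Lemma 2 provides $\varepsilon>0$ for which $\kappa(\mathcal H_\varepsilon)\ge\kappa$ and $r(\mathcal I_\varepsilon,\mathcal H_\varepsilon)<\bar\rho$.

Append the block $I_{n-2d}$ to every Hessian, and use the heavy ball method tuned to $[1,K]$ on the new coordinates. This adds only poles at $\rho$ and does not decrease the condition number. Call the resulting polytope $\widetilde{\mathcal H}$.

The polytopes $(1-s)I+s\widetilde{\mathcal H}$, $0\le s\le1$, are contained in $\widetilde{\mathcal H}$. Their condition number is continuous in $s$, because a small change of $s$ changes all the quadratic forms by factors uniformly close to $1$. It equals $1$ at $s=0$ and is at least $\kappa$ at $s=1$. Hence one of these polytopes has condition number exactly $\kappa$. $\square$

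This proof takes $\varepsilon$ small, which makes the coefficients in (10) large. The next proposition shows that $\varepsilon$ can be kept fixed if a larger dimension is allowed. For example, $\varepsilon^2=1/2$ gives $\tau=O(\kappa^{1/4})$ with coefficients bounded by an absolute constant.

**Proposition 1.** *Let $K>1$, $R>1$ and $0<\varepsilon<1$. If $d$ is a sufficiently large power of four, there is a polytope $\mathcal H'$ containing $I$ such that $\kappa(\mathcal H')\ge(1-\varepsilon^2)K^2$ and $r(\mathcal I_\varepsilon,\mathcal H')<R\rho^*(K)$.*

*Proof:* The vectors $\frac12(1,\pm1,\pm1,\pm1)$ split into two orthonormal bases of $\mathbf R^4$, according to the parity of the number of minus signs. Let $\{h_j\}$ and $\{h_j'\}$ be their Kronecker powers in $\mathbf R^d$. Vectors from different bases among $\{e_i\},\{h_j\},\{h_j'\}$ have inner product $\pm d^{-1/2}$.

Form $\mathcal H'$ by adding to $\mathcal H_\varepsilon$ the vertices $I-\frac{K-1}Kv_i'v_i'^T$, where $v_i'=(\sqrt{1-\varepsilon^2}\,h_i',-\varepsilon h_i')$. The off-diagonal blocks cancel in the sum

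$$\sum_i(v_iv_i^T+v_i'v_i'^T)=2\operatorname{diag}\big((1-\varepsilon^2)I,\varepsilon^2I\big)\ge2(1-\varepsilon^2)\sum_ju_ju_j^T.$$

Suppose that $P\le\Delta\le cP$ on $\mathcal H'$. Then $v_i^TPv_i$ and $v_i'^TPv_i'$ are at most $1/K$, while $u_j^TPu_j\ge K/c$. Taking the trace of the last display against $P$ gives $c\ge(1-\varepsilon^2)K^2$.

Now write $\Delta\in\mathcal H'$ as $I+W\Theta W^T$. Here $W$ has the $3d$ columns $u_j,v_i,v_i'$, and $\Theta$ is diagonal with $\sum_i|\Theta_{ii}|\le K$. By (9), it suffices to show that $I+\Theta W^TTW$ is nonsingular for $|z|\ge R\rho$.

By (12), its diagonal entries have the form $1-a/w$ or $1-b/(1-w)$ with $a,b\in[0,1]$. By (13), their moduli are at least $\sigma/(1+\sigma)\ge(R-1)^2/(R+1)^2$. The off-diagonal entries of $W^TTW$ have modulus at most $Cd^{-1/2}$, where $C=\sup_{|z|\ge R\rho}\|T(z)\|$ does not depend on $d$. So the off-diagonal moduli in each column of $I+\Theta W^TTW$ sum to at most $CKd^{-1/2}$. For large $d$ this matrix is strictly diagonally dominant. $\square$

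At $\varepsilon=0$ the large speed-up disappears.

**Proposition 2.** *Every method (4) which converges on $\mathcal H_0$ has $\tau(\mathcal I,\mathcal H_0)\ge(K+1)/2$.*

*Proof:* Let $r(\mathcal I,\mathcal H_0)<\bar\rho<1$. The transfer function $T$ of the method is analytic in $|z|>\bar\rho$, with $T(\infty)=0$ and $T(1)=I$. Put

$$F_j^+=1+(K-1)u_j^TTu_j,\qquad F_i^-=K-(K-1)v_i^TTv_i.$$

Applying (9) along the segments from $I$ to the other vertices gives $1+a(F_j^+-1)\ne0$ and $1+b(F_i^-/K-1)\ne0$ for all $a,b\in[0,1]$. Hence $F_j^+$ and $F_i^-$ omit $(-\infty,0]$ in $|z|>\bar\rho$. They are positive for real $z$, and their principal square roots have positive real parts.

The map $s=(z+\bar\rho)/(z-\bar\rho)$ takes this region, including $\infty$, onto the right half-plane. It sends $\infty$ to $1$ and $1$ to $\bar\tau=(1+\bar\rho)/(1-\bar\rho)$. By Harnack's inequality, a positive harmonic function $g$ on the half-plane satisfies $g(s)/g(s')\le\max\{s/s',s'/s\}$ for $s,s'>0$. Since $F_j^+=1$ at $s=1$ and $F_i^-=1$ at $s=\bar\tau$, all these functions are at most $\bar\tau$ at $s=\sqrt{\bar\tau}$.

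For $\varepsilon=0$ we have $\sum_ju_ju_j^T=\sum_iv_iv_i^T$, so $\sum_jF_j^++\sum_iF_i^-=d(K+1)$ identically. Thus $K+1\le2\bar\tau$. Now let $\bar\rho$ decrease to $r(\mathcal I,\mathcal H_0)$. $\square$

Since $(K+1)/2>\sqrt K$, the optimal rate on $\mathcal H_\varepsilon$ is discontinuous at $\varepsilon=0$ when $d$ is large. Robustness margins for real parameters are known to have such discontinuities [3]. On the other hand, $\delta(\mathcal H_\varepsilon)$ is continuous in $\varepsilon$. Hence the bound $\sqrt{\delta(\mathcal H)}$ in (7) cannot be approached for every convex set.

## 4. Suboptimality of the heavy ball method in dimension three

**Theorem 3.** *For every $\kappa>1$ there exist a set $\mathcal H$, the convex hull of four positive definite $3\times3$ matrices, and a method (4) such that $\kappa(\mathcal H)=\kappa$ and $r(\mathcal I,\mathcal H)<\rho^*(\kappa)$.*

In $\mathbf R^3$, let $g_\pm=(e_1\pm e_2)/\sqrt2$, and write $[g]=\frac12(ge_3^T+e_3g^T)$. Let $\mathcal E$ be the convex hull of

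$$E_1=e_1e_1^T,\quad E_2=e_2e_2^T+[e_1],\quad E_3=-g_+g_+^T+[g_-],\quad E_4=-g_-g_-^T+[g_+].$$

The matrices $E_1,E_2$ have the eigenvalue $1$, with eigenvectors $e_1,e_2$. The matrices $E_3,E_4$ have the eigenvalue $-1$, with eigenvectors $g_+,g_-$. All the remaining eigenvalues are $0$ or $\pm\frac12$.

Let $Z$ be the compact set of pairs $(\lambda,v)$ such that $v$ is a real unit vector and $Ev=\lambda v$ for some $E\in\mathcal E$. The next lemma supplies a direction in which to perturb the heavy ball method.

**Lemma 3.** *Let $\omega$ be a probability measure with support $[-1,1]$. There is a real symmetric matrix polynomial $M(\lambda)$ such that $\int M\,d\omega=-I$ and $v^TM(\lambda)v>0$ for all $(\lambda,v)\in Z$.*

*Proof of Theorem 3:* Let $\mu=(\kappa+1)/(\kappa-1)$ and $\mathcal H=\mu I+\mathcal E$. The choice $P=(\mu-1)I$ gives $\kappa(\mathcal H)\le\kappa$. Conversely, if $P\le\Delta\le cP$ on $\mathcal H$, then

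$$2(\mu+1)/c\le e_1^TPe_1+e_2^TPe_2=g_+^TPg_++g_-^TPg_-\le2(\mu-1).$$

Hence $\kappa(\mathcal H)=\kappa$.

Let $\rho_0=\rho^*(\kappa)$, so that $\rho_0+\rho_0^{-1}=2\mu$. Let $\omega$ be the image under $\phi\mapsto-\cos\phi$ of the Poisson measure $\frac{1-\rho_0^2}{2\pi|e^{\mathrm i\phi}-\rho_0|^2}\,d\phi$. Take $M$ from Lemma 3, expand $M(-\cos\phi)=\sum_{j=0}^pC_j\cos j\phi$, and put $C(\zeta)=\sum_{j=0}^pC_j\zeta^{-j}$. The Hermitian part of $C(e^{\mathrm i\phi})$ is $M(-\cos\phi)$. Poisson's formula gives $C(1/\rho_0)=-I$.

For $0<\rho<\rho_0$, define

$$C_\rho(\zeta)=C(\zeta)-C(1/\rho)-I,\qquad\gamma=\frac{\rho^{-1}+\rho-2\mu}{\rho^{-1}-\rho}>0,$$

$$H(z)=\Big(\frac{\zeta+\zeta^{-1}}2-\mu\Big)I+\gamma\,\frac{\zeta-\zeta^{-1}}2\,C_\rho(\zeta),\qquad\zeta=z/\rho.$$

As $\rho\uparrow\rho_0$, we have $\gamma\to0$, and $C_\rho\to C$ uniformly on $|\zeta|\ge1$.

The Laurent polynomial $H$ satisfies $H(1)=0$. Its highest term is $H_1z$, where $H_1=(I+\gamma C_\rho(\infty))/(2\rho)$ is invertible for $\rho$ near $\rho_0$. Therefore $A=H_1^{-1}$, $\Gamma=I$ and $D=H_1^{-1}H/(z-1)$ define a method (4), for which $\Phi_\Delta=H_1^{-1}(H+\Delta)$.

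We claim that all its poles satisfy $|z|\le\rho$ when $\rho$ is close to $\rho_0$. Otherwise, along a sequence $\rho\uparrow\rho_0$ there are $E\in\mathcal E$, $|\zeta|>1$ and unit vectors $v\in\mathbf C^3$ with

$$\Big(\frac{\zeta+\zeta^{-1}}2I+E+\gamma\,\frac{\zeta-\zeta^{-1}}2\,C_\rho(\zeta)\Big)v=0.\tag{14}$$

Let $e=v^*Ev\in[-1,1]$. Multiplying (14) by $2v^*/(\zeta-\zeta^{-1})$ gives

$$\frac{1+e}2\cdot\frac{\zeta+1}{\zeta-1}+\frac{1-e}2\cdot\frac{\zeta-1}{\zeta+1}=-\gamma\,v^*C_\rho(\zeta)v.$$

The left side has positive real part, so $\operatorname{Re}v^*C_\rho(\zeta)v<0$. The left side also tends to $1$ as $\zeta\to\infty$, whereas the right side tends to $0$ along the sequence. Hence $\zeta$ stays bounded.

Pass to a subsequence along which $E,\zeta,v$ converge. In the limit, (14) becomes $Ev=-\frac12(\zeta+\zeta^{-1})v$. The spectrum of $E$ lies in $[-1,1]$, so $\zeta=e^{\mathrm i\phi}$ for a real $\phi$, and $v^*M(-\cos\phi)v\le0$.

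However, each of $\operatorname{Re}v$ and $\operatorname{Im}v$ is either zero or an eigenvector of $E$ for the eigenvalue $-\cos\phi$. Lemma 3 then gives $v^*M(-\cos\phi)v>0$. This contradiction proves the claim, and so $r\le\rho<\rho^*(\kappa)$. $\square$

## 5. Conclusions

For convex sets of Hessians, the best lower bound on the settling time of the methods (4) which depends only on the optimally preconditioned condition number is exactly $\kappa^{1/4}$. The heavy ball value $\sqrt\kappa$ remains optimal for the sets in Corollary 1. The largest possible speed-up in dimension $n$ has order $\sqrt n$.

These results concern asymptotic rates on quadratic functions. We make no claim about transients, noise or nonquadratic objectives. We have not determined whether the method (2) is optimal for every convex set when $n=2$, nor the order of the best speed-up when $\kappa$ is much larger than $n^2$.

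## Appendix: Proofs of Lemmas 1–3

*Proof of Lemma 1:* We use a special case of the maximum principle for the spectral radius [14]. The function

$$\lambda(\zeta)=\frac{L+m}2-\frac{L-m}4(\zeta+\zeta^{-1})$$

maps the unit circle onto $[m,L]$ and vanishes at $\zeta_0=\rho^*(L/m)$. The matrix $Y(\zeta)=\zeta\Psi(\lambda(\zeta))$ is polynomial in $\zeta$, and $Y(\zeta_0)$ has the eigenvalue $\zeta_0$.

Let $r$ be the maximum in the lemma and $N$ the size of $\Psi$. For every $t\ge1$ we have $|\operatorname{tr}Y(\zeta)^t|\le Nr^t$ on the unit circle, and hence at $\zeta_0$. So the series $\sum_t\operatorname{tr}\big(Y(\zeta_0)^t\big)s^t$ converges for $r|s|<1$. Its sum is $\sum_i(1-\lambda_is)^{-1}$, where $\lambda_i$ are the eigenvalues of $Y(\zeta_0)$. This function has a pole at $s=1/\zeta_0$. Therefore $r\ge\zeta_0$. $\square$

*Proof of Lemma 2:* (a) Suppose that $P\le\Delta\le cP$ on $\mathcal H_\varepsilon$, and write $\|x\|_P^2=x^TPx$. The vertices of $\mathcal H_\varepsilon$ give

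$$P\le I,\qquad\|v_i\|_P^2\le1/K,\qquad\|u_j\|_P^2\ge K/c.$$

By the triangle inequality, $\sqrt{1-\varepsilon^2}\,\|(e_i,0)\|_P\le K^{-1/2}+\varepsilon$. The families $\{u_j\}$ and $\{(e_i,0)\}$ are orthonormal bases of the same subspace. Hence

$$\frac{dK}c\le\sum_j\|u_j\|_P^2=\sum_i\|(e_i,0)\|_P^2\le\frac{d\,(K^{-1/2}+\varepsilon)^2}{1-\varepsilon^2},$$

which proves (a).

(b) Let $|z|\ge R\rho$, and let $\Delta$ be given by (8). Put $G=U^TV$, $\mathbf a=\operatorname{diag}(a_j)$ and $\mathbf b=\operatorname{diag}(b_i)$. By (11) and (12),

$$\det\big(I+T(\Delta-I)\big)=\det\begin{bmatrix}I-\mathbf a/w&-\mathbf aG/w\\ \mathbf bG^T/(Kw)&I-\mathbf b/(1-w)\end{bmatrix}.$$

In view of (9), we must show that the matrix on the right is nonsingular. A vector $(p,q)$ in its kernel satisfies

$$p_j=\frac{a_j}{w-a_j}\,(Gq)_j,\qquad q_i=-\frac{1-w}{Kw}\cdot\frac{b_i}{1-b_i-w}\,(G^Tp)_i.$$

The denominators are nonzero by (13). Let $s=\sum_ja_j$. As the entries of $G$ have modulus at most $d^{-1/2}$,

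$$\|p\|_1\le\frac{s}{\sigma\sqrt d}\,\|q\|_1,\qquad\|q\|_1\le\frac{|1-w|}{K|w|\sqrt d}\sum_i\frac{b_i}{|1-b_i-w|}\,\|p\|_1.\tag{15}$$

The constraint on the weights in (8) gives $s\le1-b_i\le|1-b_i-w|+|w|$. Since both $|w|$ and $|1-b_i-w|$ are at least $\sigma$,

$$\frac{s}{|1-b_i-w|}\le1+\frac{|w|}\sigma\le\frac{2|w|}\sigma.$$

We combine this with (15), $\sum_ib_i\le1$ and $|1-w|\le1+\sigma$, and then apply (13):

$$\|q\|_1\le\frac{2(1+\sigma)}{dK\sigma^2}\,\|q\|_1\le\frac{8R(R+1)^2}{dK(R-1)^4}\,\|q\|_1.$$

The last factor is less than $1$. Hence $q=0$, and then $p=0$. No $\Delta\in\mathcal H_\varepsilon$ has a pole in $|z|\ge R\rho$. $\square$

*Proof of Lemma 3:* Let $Z_\lambda=\{v:(\lambda,v)\in Z\}$, and write $E\in\mathcal E$ as a convex combination $\sum_i\theta_iE_i$. If a unit vector satisfies $v^TEv=\pm1$, then $v^TE_iv$ has the same value whenever $\theta_i>0$. Therefore

$$Z_1=\{\pm e_1,\pm e_2\},\qquad Z_{-1}=\{\pm g_+,\pm g_-\}.$$

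Next we show that every $v=(\xi_1,\xi_2,0)\in Z_0$ has $|\xi_2|>|\xi_1|$. If not, we may assume that $\xi_1\ge|\xi_2|$ and $\xi_1>0$. The third and second rows of $Ev=0$ read

$$\sqrt2\,\theta_2\xi_1+\theta_3(\xi_1-\xi_2)+\theta_4(\xi_1+\xi_2)=0,$$

$$2\theta_2\xi_2-\theta_3(\xi_1+\xi_2)+\theta_4(\xi_1-\xi_2)=0.$$

All three terms in the first equation are nonnegative, so they all vanish. Thus $\theta_2=0$ and $\theta_3\theta_4=0$, and the second equation reduces to $2\xi_1(\theta_4-\theta_3)=0$. It follows that $E=E_1$. But $E_1v=\xi_1e_1\ne0$, a contradiction.

Since $Z_0$ is compact, the form $\xi_2^2-\xi_1^2+c\,\xi_3^2$ is therefore positive on $Z_0$ for a large $c$. Let $S$ be a positive multiple of $\operatorname{diag}(-1,1,c)$ such that $v^TSv>4$ on $Z_0$. Note that $g_\pm^TSg_\pm=0$. The matrices

$$M_{-1}=I-S,\qquad M_0=S-4I,\qquad M_1=I$$

sum to $-2I$, and $v^TM_iv>0$ on $Z_i$ for $i=-1,0,1$.

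By compactness of $Z$, the inequality $v^TM_iv>0$ persists for all $(\lambda,v)\in Z$ with $\lambda$ in a neighbourhood of $i$. Choose a continuous function $\psi_i\ge0$, supported in that neighbourhood, with $\int\psi_i\,d\omega=1$. Then

$$M(\lambda)=I+\sum_i\psi_i(\lambda)M_i$$

has integral $-I$ and satisfies $v^TM(\lambda)v\ge1$ on $Z$. To finish, replace each $\psi_i$ by a sufficiently close uniform polynomial approximation with the same integral. $\square$
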